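\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{step}{Step}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\PP{\mathbb P}
\def\PE{\mathbb E}
\def\Xs{\mathsf X}
\def\one{\mathbf 1}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\newcommand{\jp}[1]{\langle #1\rangle}

\begin{document}

\title{Subgeometric ergodicity of nonlinear Markov chains:\\
the sharp threshold for weak interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Markov chains whose kernel depends on their own law. Uniformly in that law, we assume a one-step minorisation on a set $C$ and a subgeometric drift condition $PV+\phi\circ V\le V+b\one_C$, with $V$ bounded on $C$ and $\inf_{C^c}\phi\circ V>b$. The interaction is measured by the $L^q$ norm of the relative change in the transition probabilities. We prove that all sufficiently weak interactions leave a unique, globally attracting equilibrium if and only if $\liminf_{v\to\infty}\phi(v)v^{-1/\min(q,3)}>0$. If $\phi$ dominates a larger power and the initial law integrates $V$, we obtain a rate of convergence, which for polynomial drift is that of the linear theory. If in addition the interaction acts through an averaged family of bounded observables, the $N$-particle system satisfies a Gaussian concentration inequality uniformly in time. For McKean--Vlasov diffusions in dimension at least two, with a Cauchy-type free equilibrium and bounded tangential interactions, the threshold is the existence of a first moment.
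\end{abstract}

\section{Introduction}

Consider a measurable space $(\Xs,\mathcal X)$, with $\mathcal X$ countably generated, and a family of Markov kernels $P_\mu$ on it, indexed by the probability measures $\mu$ on $\Xs$. We write $\tv{\xi}=\sup_{|g|\le1}|\xi(g)|$. The associated \emph{nonlinear Markov chain} has marginal laws
\begin{equation}\label{eq:flow}
 \mu_{n+1}=\mu_nP_{\mu_n}\;,
\end{equation}
and $\pi$ is an \emph{equilibrium} if $\pi P_\pi=\pi$. The recursion describes the large $N$ limit of $N$ particles which interact through their empirical measure $\eta_n^N$. When each $P_\mu$ is ergodic and the dependence on $\mu$ is weak, one hopes for bounds of the form
\begin{equation}\label{eq:goal}
 \tv{\mu_n-\pi}\le \frac{A(\mu_0)}{r(n)}\;,\qquad
 \sup_{n\ge0}\PE\,|\eta_n^N(g)-\mu_n(g)|\le\frac{A(\mu_0)}{\sqrt N}\;,
\end{equation}
where $|g|\le1$ and $r$ is the rate available for a chain without interaction.

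Strong interaction can create several equilibria \cite{dawson}. For weak interaction there is a large literature under assumptions that give geometric convergence. See \cite{butkovsky,brs,egz} for the first bound in \eqref{eq:goal}, and \cite{degz,lackerleflem,vuckovic} for propagation of chaos uniformly in time.

Many chains converge more slowly. Without interaction they are well understood through the drift condition $PV+\phi\circ V\le V+b\one_C$ of \cite{dfms}, which extends the polynomial condition of \cite{jr}. Douc, Moulines and Soulier \cite{dms} derived computable bounds from it by coupling. Inhomogeneous chains are treated in \cite{afv}, and an analytic approach is given in \cite{cm}.

Less is known with interaction. Polynomial rates for a class of weakly coupled intermittent maps are proved in \cite{bk}. In \cite{hwx}, the ergodic profile of a frozen diffusion is transferred to a McKean--Vlasov equation, under a smallness condition involving derivative estimates for the frozen semigroup. We know of no result which decides, from the drift function $\phi$, whether weak interaction preserves ergodicity.

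This paper answers that question. For $\phi(v)=cv^\alpha$ the linear rate is $r(n)\asymp n^{\alpha/(1-\alpha)}$. Adding up the effects of the perturbations at successive times leads to the series $\sum_n1/r(n)$, and so suggests a threshold at $\alpha=1/2$. The true threshold is $\alpha=1/\min(q,3)$ when the relative change of the kernel is controlled in $L^q$. In particular it is $1/3$ for the most familiar interactions, such as a bounded shift of a Gaussian noise.

The exponent can be understood as follows. A perturbation changes the likelihood of an excursion of length $\tau$ by a martingale, whose size is $\sqrt\tau$ rather than $\tau$. The excursion has weight $\tau$ in the stationary law. The response is therefore governed by $\PE[\tau^{3/2}]$, which is the moment provided by $\phi(v)=v^{1/3}$.

The argument has two parts. Proposition~\ref{prop:pert} is a perturbation bound for inhomogeneous chains, which combines the coupling of \cite{dms} with martingale inequalities along excursions. From it we deduce ergodicity, including at the threshold (Theorem~\ref{theo:main}), and, above the threshold, a concentration inequality for the particles (Theorem~\ref{theo:chaos}). Theorem~\ref{theo:sharp} shows that the threshold is exact for every $\phi$ and $q$. Diffusions are treated in Section~\ref{sec:diffusions}.

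\section{Bounds for the nonlinear chain and its particle system}

Throughout, $\phi:[1,\infty)\to(0,\infty)$ is concave, continuously differentiable and increases to infinity, and $\phi'(v)\to0$ as $v\to\infty$. The first two assumptions are those of \cite{dms}, required uniformly in $\mu$.
\begin{enumerate}
\item[(A1)] There are $C\in\mathcal X$, $\epsilon>0$ and a probability measure $\nu$ such that $P_\mu(x,\cdot)\ge\epsilon\nu$ for all $x\in C$ and all $\mu$.
\item[(A2)] There are a measurable $V:\Xs\to[1,\infty)$ and $b>0$ such that $P_\mu V+\phi\circ V\le V+b\one_C$ for all $\mu$. Moreover,
\[
 v_C:=\sup_CV<\infty\;,\qquad \gamma:=1-\frac{b}{\inf_{x\notin C}\phi\circ V(x)}>0\;.
\]
\end{enumerate}
For probability measures $\xi,\xi'$ and $q\in[1,\infty]$, put $\bar\xi=(\xi+\xi')/2$ and
\[
 \mathcal D_q(\xi,\xi')=\Big\|\frac{d(\xi-\xi')}{d\bar\xi}\Big\|_{L^q(\bar\xi)}\;.
\]
This quantity is non-decreasing in $q$. It is the total variation distance for $q=1$, and is equivalent to the Hellinger distance for $q=2$. The strength $\lambda$ of the interaction is defined by the next assumption.
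\begin{enumerate}
\item[(A3)] For all $x,\mu,\mu'$, \ $\mathcal D_q(P_\mu(x,\cdot),P_{\mu'}(x,\cdot))\le\lambda\tv{\mu-\mu'}$.
\end{enumerate}
For instance, (A3) holds with $q=\infty$ if the logarithm of the transition density is uniformly $\lambda$-Lipschitz in $\mu$. It holds for every finite $q$, with a multiple of $\lambda$, if $P_\mu(x,\cdot)$ is Gaussian with identity covariance and a mean which is uniformly $\lambda$-Lipschitz in $\mu$.

Set $q_*=\min(q,3)$. We shall use the two conditions
\begin{gather}
 \liminf_{v\to\infty}\phi(v)\,v^{-1/q_*}>0\;,\tag{T}\\
 \liminf_{v\to\infty}\phi(v)\,v^{-\alpha}>0\quad\text{for some }\alpha>1/q_*\;.\tag{T$_+$}
\end{gather}
Rates are expressed through
\[
 H_\phi(v)=\int_1^v\frac{dw}{\phi(w)}\;,\qquad R(t)=H_\phi^{-1}(\gamma t)\;,\qquad
 \rho(t)=\int_t^\infty\frac{ds}{R(s)}\;.
\]
Unless stated otherwise, the positive constants $A$, $c$ and $\lambda_0$ depend only on $q,\phi,\epsilon,b,v_C$ and $\gamma$. Their values may change from line to line.

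\begin{theorem}\label{theo:main}
Assume (A1), (A2) and (A3).
\begin{enumerate}
\item[(i)] Under (T), there is $\lambda_0>0$ such that, for $\lambda\le\lambda_0$, the chain \eqref{eq:flow} has a unique equilibrium $\pi$, and $\tv{\mu_n-\pi}\to0$ for every initial law $\mu_0$.
\item[(ii)] Under (T$_+$), $\lambda_0$ can be chosen so that moreover, for all $n\ge0$,
\[
 \tv{\mu_n-\pi}\le A\,\mu_0(V)\,\rho(cn)\;.
\]
\end{enumerate}
\end{theorem}

We now turn to the particles. Let $X_0^1,\dots,X_0^N$ be independent with law $\mu_0$, and let $\eta_n^N=N^{-1}\sum_i\delta_{X_n^i}$. Given the past, the variables $X_{n+1}^i$ are independent, with laws $P_{\eta_n^N}(X_n^i,\cdot)$. Empirical measures need not converge in total variation, so we strengthen (A3).
\begin{enumerate}
\item[(A4)] Assumption (A3) holds with $\tv{\mu-\mu'}$ replaced by
\[
 |\mu-\mu'|_{\mathcal F}:=\Big(\int|\mu(f_\omega)-\mu'(f_\omega)|^2\,\mathsf m(d\omega)\Big)^{1/2}\;.
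\]
Here $\mathsf m$ is a probability measure on a countably generated space, and $(\omega,x)\mapsto f_\omega(x)\in[-1,1]$ is measurable.
\end{enumerate}
This covers interaction through finitely many bounded observables, or through convolution with a function whose Fourier transform is integrable.

\begin{theorem}\label{theo:chaos}
Assume (A1), (A2), (A4) and (T$_+$). There is $\lambda_0>0$ such that, if $\lambda\le\lambda_0$ and $\mu_0(V)<\infty$, then for all $N\ge1$, $z>0$ and measurable $g$ with $|g|\le1$,
\[
 \sup_{n\ge0}\PP\big(|\eta_n^N(g)-\mu_n(g)|>z\big)\le A\exp(-c_0Nz^2)\;.
\]
The constant $c_0>0$ depends also on $\mu_0(V)$.
\end{theorem}

\begin{remark}
Integrating in $z$ gives the second bound in \eqref{eq:goal}. It follows that the law of $X_n^1$ is within $O(N^{-1/2})$ of $\mu_n$ in total variation, uniformly in $n$. Theorem~\ref{theo:chaos} does not cover the case where (T) holds and (T$_+$) fails.
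\end{remark}

\begin{theorem}\label{theo:sharp}
Let $q\in[1,\infty]$ and suppose that (T) fails. There are a countable space and $C,\epsilon,\nu,V,b$ with the following property. For every $\lambda>0$, some family $(P_\mu)$ satisfies (A1), (A2) and (A4), hence (A3), and has at least three equilibria.
\end{theorem}

\begin{remark}
Condition (T) always fails for $q=1$. Under a subgeometric drift condition, smallness of the interaction in total variation alone therefore never guarantees uniqueness.
\end{remark}

Theorems~\ref{theo:main} and~\ref{theo:chaos} rest on a statement about linear chains. Let $\mathcal K$ be the set of Markov kernels which satisfy the inequalities in (A1) and (A2). This set is convex. For a sequence of kernels, write $K_{s:n}=K_s\cdots K_n$, which is the identity if $s>n$. Let $q'$ be the conjugate exponent of $q_*$.

\begin{proposition}\label{prop:pert}
Let $(K_t)$ and $(K_t')$ be sequences in $\mathcal K$. Put
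\[
 e_t=\sup_x\mathcal D_q(K_t(x,\cdot),K_t'(x,\cdot))\;,\qquad
 \Delta_n(\xi)=\tv{\xi K_{1:n}-\xi K'_{1:n}}\;.
\]
Under (T), for every $T\ge1$,
\begin{equation}\label{eq:l3}
 \Big(\sum_{n=1}^T\Delta_n(\nu)^3\Big)^{1/3}\le A\Big(\sum_{t=1}^Te_t^3\Big)^{1/3}\;.
\end{equation}
Under (T$_+$), with $w_k=R(k/2)^{-1/q'}$, for every $n\ge1$ and every probability $\xi$ with $\xi(V)<\infty$,
\begin{equation}\label{eq:linf}
 \Delta_n(\xi)\le A\sum_{k=1}^nw_k\max_{n-k<t\le n}e_t+A\,\xi(V)\,w_n\max_{t\le n}e_t\;.
\end{equation}
\end{proposition}

\subsection{Examples of rates}

\paragraph{Polynomial rates}
Let $\phi(v)=cv^\alpha$ with $0<\alpha<1$. Weak interaction always preserves ergodicity if and only if $\alpha\ge1/q_*$. For $\alpha>1/q_*$, the bound of Theorem~\ref{theo:main} has order $n^{-\alpha/(1-\alpha)}$, as in \cite{jr,dms}. If $q\ge3$, both bounds in \eqref{eq:goal} thus hold for $1/3<\alpha\le1/2$ (the second one under (A4)), although this rate is not summable.

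\paragraph{Logarithmic rates}
If $\phi$ grows like a power of $\log v$, then (T) fails for every $q$. An arbitrarily weak interaction may then produce several equilibria, even if it is small in $L^\infty$.

\paragraph{Subexponential rates}
If $\phi(v)=cv/\log^\alpha v$ for large $v$, with $\alpha>0$, then (T$_+$) holds for every $q>1$. Theorem~\ref{theo:main} gives a bound of order $\exp(-c'n^{1/(1+\alpha)})$ for some $c'>0$.

\subsection{McKean--Vlasov diffusions}\label{sec:diffusions}

Consider in $\mathbb R^d$ the equation
\begin{equation}\label{eq:mv}
 dX_t=\Big\{a(X_t)+\lambda\int k(X_t,y)\,\mu_t(dy)\Big\}dt+\sqrt2\,dB_t\;,
\end{equation}
where $\mu_t$ is the law of $X_t$. The functions $a$ and $k$ are measurable, $a$ is bounded, and
\begin{equation}\label{eq:ak}
 \limsup_{|x|\to\infty}x\cdot a(x)\le-\kappa\;,\qquad |k|\le1\;,\qquad x\cdot k(x,y)\le1\;.
\end{equation}
The first condition is of the type used in \cite{veretennikov}. The last one prevents a weak interaction from overcoming the confinement. With bounded measurable coefficients, \eqref{eq:mv} has a unique weak solution for each initial law \cite{lacker}. Write $\jp x=(1+|x|^2)^{1/2}$.

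\begin{corollary}\label{cor:mv}
\begin{enumerate}
\item[(i)] Assume \eqref{eq:ak} with $\kappa>d+1$, and let $1/2<\beta<(\kappa-d)/2$. There are $\lambda_0$ and $A$, depending on $a,d,\beta$, such that for $0\le\lambda\le\lambda_0$ equation \eqref{eq:mv} has a unique stationary law $\pi$. Every solution converges to $\pi$ in total variation, and
\[
 \tv{\mu_t-\pi}\le A(1+t)^{-\beta}\int\jp x^{2\beta+2}\mu_0(dx)\;.
\]
\item[(ii)] Let $d\ge2$, $d<\kappa\le d+1$ and $a(x)=-\kappa x/\jp x^2$. There is a smooth $k$, with $|k|\le1$ and $x\cdot k(x,y)=0$, such that \eqref{eq:mv} has at least three stationary laws for every $\lambda>0$.
\end{enumerate}
\end{corollary}

For $a(x)=-\kappa x/\jp x^2$ with $\kappa>d\ge2$, the equilibrium without interaction has density proportional to $\jp x^{-\kappa}$. Uniqueness therefore survives all weak interactions in the class \eqref{eq:ak} if and only if this density has a finite first moment.

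\section{Proofs of Proposition~\ref{prop:pert} and Theorem~\ref{theo:main}}\label{sec:proof}

Since $\mathcal D_q$ increases with $q$, we may assume that $q\le3$. Condition (T) forces $q>1$, so that $q'=q/(q-1)\ge3/2$.

We first record some properties of $R$. The function $(\log R)'=\gamma\phi(R)/R$ is bounded and tends to zero. It is also eventually non-increasing. Indeed, $\phi(v)-v\phi'(v)$ is non-decreasing, and it must become positive because $\phi(v)/v\to0$. If $\phi(v)\ge cv^\alpha$, then $R(t)\ge c(1+t)^{1/(1-\alpha)}$. Consequently,
\begin{equation}\label{eq:growth}
 R(t)\ge c(1+t)^{q'}\ \text{ under (T)}\;,\qquad
 \sum_{k\ge1}k^\delta w_k^{1-\delta}<\infty\ \text{ under (T$_+$)}\;,
\end{equation}
the latter for all small $\delta>0$. Note also that $\nu(V)\le(v_C+b)/\epsilon$.

To a sequence $(K_t)$ in $\mathcal K$ we attach a split chain \cite{nummelin}. Given $X_{t-1}=x$, with probability $\frac\epsilon2\one_C(x)$ we declare $t$ a \emph{regeneration time} and draw $X_t$ from $\nu$. The other transitions are governed by the sub-Markov kernel
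\[
 \tilde K_t(x,\cdot)=K_t(x,\cdot)-\tfrac\epsilon2\one_C(x)\,\nu\ \ge\ \tfrac12K_t(x,\cdot)\;.
\]
Let $(\mathcal G_t)$ be the filtration of the split chain, and $\tau\ge1$ its first regeneration time.

\begin{step}
For every sequence in $\mathcal K$ and all $x,x'\in\Xs$,
\begin{equation}\label{eq:forget}
 \PE_x[R(\tau)]\le AV(x)\;,\qquad
 \tv{\delta_xK_{1:n}-\delta_{x'}K_{1:n}}\le A\,\frac{V(x)+V(x')}{R(n)}\;.
\end{equation}
\end{step}

\begin{proof}
These are versions of the bounds in \cite{dms,afv}. We include a proof, based on the functions introduced in \cite{dfms}.

Let $W_n\ge1$ be an adapted process and $\sigma\ge1$ a stopping time. Put $B=2(v_C+b)$. Suppose that on $\{\sigma>n\}$ one of the following holds:
\begin{enumerate}
\item[(a)] $\PE[W_{n+1}\mid\mathcal G_n]\le W_n-\gamma\phi(W_n)$;
\item[(b)] $\PE[W_{n+1}\mid\mathcal G_n]\le B$ and $\PP(\sigma=n+1\mid\mathcal G_n)\ge\epsilon/2$.
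\end{enumerate}
We claim that $\PE[R(\sigma)]\le AW_0$.

Put $G_n(v)=H_\phi^{-1}(H_\phi(v)+\gamma n)$, so that $G_n\ge R(n)$. We have $G_n'=\phi(G_n)/\phi$, whose logarithmic derivative $\{\phi'(G_n)-\phi'\}/\phi$ is non-positive. Hence $G_n$ is increasing and concave. Moreover,
\[
 G_{n+1}(v-\gamma\phi(v))\le G_n(v)\quad\text{whenever }v-\gamma\phi(v)\ge1\;,
\]
because $\phi$ is non-decreasing. Since $(\log R)'\to0$, there is $n_0$ such that $G_{n+1}(B)\le(1+\epsilon/4)R(n)$ for all $n\ge n_0$. Define
\[
 Z_n=G_{n+n_0}(W_n)\one_{\{\sigma>n\}}+\tfrac12R(\sigma+n_0)\one_{\{\sigma\le n\}}\;.
\]
On $\{\sigma>n\}$,
\[
 Z_{n+1}\le G_{n+1+n_0}(W_{n+1})-\tfrac12R(n+n_0)\one_{\{\sigma=n+1\}}\;.
\]
Jensen's inequality now gives $\PE[Z_{n+1}\mid\mathcal G_n]\le Z_n$ in both cases (a) and (b). Thus $\PE[R(\sigma\wedge n)]\le2G_{n_0}(W_0)$, which is at most $AW_0$ by concavity. The claim follows.

The first bound in \eqref{eq:forget} is the case $W_n=V(X_n)$, $\sigma=\tau$. For the second, use the coupling of \cite{dms}. Two copies move independently outside $C\times C$. From $C\times C$ they take a common value drawn from $\nu$ with probability $\epsilon$, and otherwise use the residual kernels. Let $\sigma$ be the time of the first common draw, after which they stay together, and let $W_n=V(X_n)+V(X_n')-1$. Then (b) holds on $C\times C$. Elsewhere, (A2) and concavity bound the drift of $W$ by
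\[
 -\gamma\{\phi(V(x))+\phi(V(x'))\}\le-\gamma\phi(V(x)+V(x')-1)\;,
\]
which is (a). The distance in \eqref{eq:forget} is at most $2\PP(\sigma>n)$.
\end{proof}

\begin{step}
For every sequence in $\mathcal K$, $1\le s\le n$ and $0\le m\le n$,
\begin{equation}\label{eq:restart}
\begin{gathered}
 \tv{\nu K_{s:n}-\nu K_{s+1:n}}\le\frac A{R(n-s)}\;,\\
 \tv{\nu K_{1:n}-\nu K_{m+1:n}}\le A\rho(n-m)\;.
\end{gathered}
\end{equation}
If $\rho(0)<\infty$, each $K\in\mathcal K$ has a unique invariant law $\pi_K$, and $\tv{\nu K^n-\pi_K}\le A\rho(n)$.
\end{step}

\begin{proof}
Integrate \eqref{eq:forget} against $\nu K_s\otimes\nu$ and use $\nu K_s(V)\le\nu(V)+b$. This is the first bound, and the second follows by summing over $s\le m$. In particular, $(\nu K^n)$ is a Cauchy sequence if $\rho(0)<\infty$, and its limit is invariant. Uniqueness follows from \eqref{eq:forget} by dominated convergence.
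\end{proof}

\begin{step}
Proposition~\ref{prop:pert} holds.
\end{step}

\begin{proof}
Fix a horizon $T$, with $T=n$ for \eqref{eq:linf}. We may assume that $K_t'=K_t$ for $t>T$. For $0<u<1$, let $K_t^u=(1-u)K_t+uK_t'\in\mathcal K$. We bound the derivative in $u$ of $\xi K^u_{1:n}g$, for $|g|\le1$ and $n\le T$. We use the regenerative form of the likelihood ratio method \cite{glynnlecuyer}. All expectations refer to the split chain of $(K_t^u)$ with initial law $\xi$.

\smallskip\noindent\emph{The score.}
Let $D_t=K_t'-K_t$ and $\bar K_t=(K_t+K_t')/2$. Then $\tilde K_t^u\ge\min(u,1-u)\bar K_t$. Put $\zeta_t=0$ if $t$ is a regeneration time, and otherwise
\[
 \zeta_t=\frac{dD_t(X_{t-1},\cdot)}{d\tilde K_t^u(X_{t-1},\cdot)}(X_t)\;.
\]
The density can be chosen jointly measurable, since $\mathcal X$ is countably generated. With $\varkappa(u)=\min(u,1-u)^{-1/q'}$, we have
\begin{equation}\label{eq:score}
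 \PE[\zeta_t\mid\mathcal G_{t-1}]=0\;,\qquad
 \PE[|\zeta_t|^q\mid\mathcal G_{t-1}]\le\{\varkappa(u)e_t\}^q\;.
\end{equation}
The function $\varkappa$ is integrable on $(0,1)$. The product rule gives
\[
 \partial_u\,\xi K^u_{1:n}g=\sum_{t=1}^n\xi K^u_{1:t-1}D_tK^u_{t+1:n}g
 =\PE\Big[g(X_n)\sum_{t=1}^n\zeta_t\Big]\;.
\]

\smallskip\noindent\emph{Decomposition into excursions.}
Let $I_0=1$, and for $s\ge1$ let $I_s$ indicate that $s$ is a regeneration time. Let $s+\tau_s$ be the first regeneration time after $s$. Put
\[
 S_s=\sum_{t=s+1}^{(s+\tau_s)\wedge n}\zeta_t\;,\qquad
 S_s^*=\max_{1\le j\le\tau_s}\Big|\sum_{t=s+1}^{s+j}\zeta_t\Big|\;.
\]
Then $\sum_{t\le n}\zeta_t=\sum_{s<n}I_sS_s$. Let $y_t=\nu K^u_{t+1:n}g$. Define $Y_s=y_{s+\tau_s}$ if $s+\tau_s\le n$, and $Y_s=g(X_n)$ otherwise.

The score vanishes at regeneration times, and the chain then restarts from $\nu$. Hence $\PE[I_sS_sg(X_n)]=\PE[I_sS_sY_s]$. Also, $\PE[I_sS_s]=0$ by optional stopping, so $Y_s$ can be replaced by $Y_s-y_s$. By \eqref{eq:restart},
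\[
 |Y_s-y_s|\le A\sum_{t=s}^n\frac{\one_{\{\tau_s>t-s\}}}{R(n-t)}\;.
\]
Here the term $t=n$ covers the case $s+\tau_s>n$. Write $\PE_s$ for expectation given $I_s=1$. Under $\PE_s$, the law of $X_s$ is $\xi_s$, where $\xi_0=\xi$ and $\xi_s=\nu$ for $s\ge1$. We have proved that
\begin{equation}\label{eq:master}
 |\partial_u\,\xi K^u_{1:n}g|\le A\sum_{s=0}^{n-1}\sum_{t=s}^n
 \frac{\PE_s[S_s^*\one_{\{\tau_s>t-s\}}]}{R(n-t)}\;.
\end{equation}

\smallskip\noindent\emph{The size of an excursion score.}
Let $(d_t)$ be martingale differences, and let $S^*$ be the supremum of their absolute partial sums. The inequalities of Burkholder \cite{burkholder} give
\[
 \PE[(S^*)^q]\le A\,\PE\Big[\sum_t|d_t|^q\Big]
 +A\,\one_{\{q>2\}}\,\PE\Big[\Big(\sum_t\PE[d_t^2\mid\mathcal G_{t-1}]\Big)^{q/2}\Big]\;.
\]
Apply this to $d_t=\zeta_t\one_{\{s<t\le s+\tau_s\}}$. With $p=\min(q,2)$, \eqref{eq:score} yields
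\[
 \PE_s[(S_s^*)^q]\le A\varkappa(u)^q\,\PE_s\Big[\Big(\sum_{t=s+1}^{s+\tau_s}e_t^p\Big)^{q/p}\Big]\;.
\]
For a non-negative sequence $f$, let $(\mathcal Mf)_s=\sup_{j\ge1}j^{-1}\sum_{t=s}^{s+j-1}f_t$, and put $m_s=\{(\mathcal M(e^p))_{s+1}\}^{1/p}$. The last expectation is at most $m_s^q\,\PE_s[\tau_s^{q/p}]$. Now $q/p\le q'$, and this is where $q\le3$ is needed. By \eqref{eq:growth} and \eqref{eq:forget},
\begin{equation}\label{eq:size}
 \PE_s[(S_s^*)^q]^{1/q}\le A\varkappa(u)\,m_s\,\xi_s(V)^{1/q}\;,\qquad
 \PE_s[\tau_s^{q'}]\le A\,\xi_s(V)\;.
\end{equation}

\smallskip\noindent\emph{Proof of \eqref{eq:linf}.}
By H\"older's inequality, \eqref{eq:size} and \eqref{eq:forget}, the numerator in \eqref{eq:master} is at most $A\varkappa(u)m_s\xi_s(V)R(t-s)^{-1/q'}$. Under (T$_+$) the sequence $R(j)^{-1/q'}$ is summable. One of $n-t$ and $t-s$ is at least $(n-s)/2$, so that
\[
 \sum_{t=s}^nR(n-t)^{-1}R(t-s)^{-1/q'}\le Aw_{n-s}\;.
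\]
Since $m_s\le\max_{s<t\le n}e_t$, integration in $u$ gives \eqref{eq:linf}.

\smallskip\noindent\emph{Proof of \eqref{eq:l3}.}
Take $\xi=\nu$, functions $g_n$ with $|g_n|\le1$, and numbers $f_n\ge0$ vanishing outside $\{1,\dots,T\}$. Put $\tilde f_t=\sum_{n\ge t}f_n/R(n-t)$. Since $1/R$ is summable, $\|\tilde f\|_{\ell^{3/2}}\le A\|f\|_{\ell^{3/2}}$. By \eqref{eq:master}, H\"older's inequality and \eqref{eq:size},
\begin{align*}
 \sum_nf_n|\partial_u\,\nu K^u_{1:n}g_n|
 &\le A\sum_s\PE_s\Big[S_s^*\sum_{t=s}^{s+\tau_s-1}\tilde f_t\Big]
 \le A\sum_s(\mathcal M\tilde f)_s\,\PE_s[S_s^*\tau_s]\\
 &\le A\varkappa(u)\sum_s(\mathcal M\tilde f)_s\,m_s\;.
\end{align*}
The operator $\mathcal M$ is bounded on $\ell^r$ for every $r>1$ \cite{hl}. We use this with $r=3/2$ and $r=3/p$. The right-hand side is then at most $A\varkappa(u)\|f\|_{\ell^{3/2}}\|e\|_{\ell^3}$. Integrate in $u$, and take the supremum over the $g_n$ and over $f$.
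\end{proof}

\begin{step}
Part (i) of Theorem~\ref{theo:main} holds.
\end{step}

\begin{proof}
Apply \eqref{eq:l3} to two constant sequences, divide by $T^{1/3}$ and let $T\to\infty$. By Step~2,
\[
 \tv{\pi_K-\pi_{K'}}\le A\sup_x\mathcal D_q(K(x,\cdot),K'(x,\cdot))\;,\qquad K,K'\in\mathcal K\;.
\]
For small $\lambda$, the map $\mu\mapsto\pi_{P_\mu}$ is therefore a strict contraction in total variation. Its fixed points are the equilibria, so there is exactly one equilibrium $\pi$.

Put $h_n=\tv{\mu_n-\pi}$, $K_t=P_{\mu_{t-1}}$ and $K_t'=P_\pi$. Then $e_t\le\lambda h_{t-1}$. Step~2 gives, for $0\le m\le n$,
\begin{equation}\label{eq:basic}
 h_n\le\iota_n+A\rho(n-m)+\tv{\nu K_{m+1:n}-\nu K'_{m+1:n}}\;,
\end{equation}
where $\iota_n=\tv{\mu_0K_{1:n}-\nu K_{1:n}}$. By \eqref{eq:forget} and dominated convergence, $\iota_n\to0$.

Fix $L\ge1$, and let $\Gamma_j$ be the $\ell^3$ norm of $h$ on the block $[jL,(j+1)L)$. For $n$ in this block, use \eqref{eq:basic} with $m=(j-1)L$. Then \eqref{eq:l3} gives, as $j\to\infty$,
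\[
 \Gamma_j\le o(1)+AL^{1/3}\rho(L)+A\lambda(\Gamma_{j-1}+\Gamma_j)\;.
\]
The sequence $(\Gamma_j)$ is bounded, and $\rho(L)\le AL^{-1/2}$ by \eqref{eq:growth}. If $\lambda$ is below a constant independent of $L$, it follows that
\[
 \limsup_nh_n\le\limsup_j\Gamma_j\le AL^{-1/6}\;.
\]
Let $L\to\infty$.
\end{proof}

\begin{step}
Part (ii) of Theorem~\ref{theo:main} holds.
\end{step}

\begin{proof}
Let $\mu_0(V)<\infty$, so that $\iota_n\le A\mu_0(V)/R(n)\le A\mu_0(V)\rho(n)$. By \eqref{eq:growth}, we can fix an integer $J\ge2$ such that $\sum_kw_kR(k/2)^{2/J}<\infty$. Apply \eqref{eq:basic} with $n-m=\lfloor n/J\rfloor$, and then \eqref{eq:linf}. For a constant $A_1$,
\begin{equation}\label{eq:rec}
 h_n\le A_1\mu_0(V)\rho(n/J)+A_1\lambda\sum_{1\le k\le n/J}w_k\max_{n-k\le t<n}h_t\;.
\end{equation}
Let $\ell(t)=\sup_{s\ge t}(\log R)'(s)$. Since $(\log R)'$ is bounded and eventually non-increasing, $t\ell(t)\le\log R(t)+A$. From the definition of $\rho$, we have $\rho(x-y)\le e^{y\ell(x-y)}\rho(x)$ for $0\le y\le x$. If $k\le n/J$, then $(n-k)/J\ge k/2$, and therefore
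\[
 \rho((n-k)/J)\le e^{k\ell(k/2)/J}\rho(n/J)\le A\,R(k/2)^{2/J}\rho(n/J)\;.
\]
For small $\lambda$, induction on $n$ in \eqref{eq:rec} now gives $h_n\le2A_1\mu_0(V)\rho(n/J)$.
\end{proof}

\section{Proof of Theorem~\ref{theo:chaos}}

We regard the empirical measure as a control acting on each particle, and apply Proposition~\ref{prop:pert} to the worst admissible control. Put $\mathcal E_n=|\eta_n^N-\mu_n|_{\mathcal F}$. Fix $n$ and positive numbers $r_0,\dots,r_{n-1}$, and define
\[
 \Omega_n=\{\mathcal E_t\le r_t\text{ for all }t<n\}\;.
\]
Let $B$ be the right-hand side of \eqref{eq:linf} with $\xi=\mu_0$ and $e_t=\lambda r_{t-1}$. For $n=0$, put $B=0$.

\begin{step}
For $|g|\le1$ and $z>0$,
\begin{equation}\label{eq:envelope}
\begin{gathered}
 \PP(|\eta_n^N(g)-\mu_n(g)|>B+z,\ \Omega_n)\le2e^{-Nz^2/2}\;,\\
 \PP(\mathcal E_n>B+z,\ \Omega_n)\le3e^{-Nz^2/4}\;.
\end{gathered}
\end{equation}
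\end{step}

\begin{proof}
Let $\Theta_t=\{\mu:|\mu-\mu_t|_{\mathcal F}\le r_t\}$. Since $L^2(\mathsf m)$ is separable, $\Theta_t$ has a countable subset $\Theta_t^0$ which is dense for $|\cdot|_{\mathcal F}$. For $s>0$, define bounded measurable functions by
\[
 \psi_n=e^{sg}\;,\qquad \psi_t=\sup_{\mu\in\Theta_t^0}P_\mu\psi_{t+1}\;,\quad t<n\;.
\]
By (A4), $P_\mu\psi_{t+1}\le\psi_t$ for every $\mu\in\Theta_t$. The particles move independently given the past. On $\{\mathcal E_t\le r_t\}$, the conditional expectation of $\prod_i\psi_{t+1}(X^i_{t+1})$ is therefore at most $\prod_i\psi_t(X_t^i)$. Iterating, we obtain
\[
 \PE\big[e^{Ns\eta_n^N(g)}\one_{\Omega_n}\big]\le\mu_0(\psi_0)^N\;.
\]

For each $t$ and $x$, select the first $\mu\in\Theta_t^0$ which attains the supremum to within a prescribed error, and put $K'_{t+1}(x,\cdot)=P_\mu(x,\cdot)$. These are Markov kernels. They belong to $\mathcal K$, because (A1) and (A2) are pointwise conditions. Moreover, $\mu_0K'_{1:n}e^{sg}$ can be made arbitrarily close to $\mu_0(\psi_0)$.

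By \eqref{eq:linf} with $K_t=P_{\mu_{t-1}}$, we have $\mu_0K'_{1:n}g\le\mu_n(g)+B$. Hoeffding's lemma states that $\xi(e^{sg})\le e^{s\xi(g)+s^2/2}$ for every probability $\xi$. Hence
\[
 \mu_0(\psi_0)\le\exp\{s(\mu_n(g)+B)+s^2/2\}\;.
\]
Markov's inequality with $s=z$, applied to $g$ and to $-g$, gives the first bound.

Let $U_\omega=(|\eta_n^N(f_\omega)-\mu_n(f_\omega)|-B)_+$. Integrating the first bound gives $\PE[e^{NU_\omega^2/4}\one_{\Omega_n}]\le3$. Since $(\mathcal E_n-B)_+\le\|U\|_{L^2(\mathsf m)}$, the second bound follows from the inequalities of Jensen and Markov.
\end{proof}

\begin{step}
Theorem~\ref{theo:chaos} holds.
\end{step}

\begin{proof}
By \eqref{eq:growth}, there is $\delta>0$ such that $\sum_kk^\delta w_k<\infty$. The products
\[
 \beta_n=\prod_{k=1}^n\{1+\mu_0(V)k^\delta w_k\}\;,\qquad\beta_0=1\;,
\]
increase to a finite limit $\beta_\infty$. Given $n$ and $z$, choose $r_t=2z\beta_t(n-t)^\delta$. For $n\ge1$,
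\[
 B\le2A\lambda z\beta_{n-1}\Big\{\sum_{k\ge1}k^\delta w_k+\mu_0(V)n^\delta w_n\Big\}\le\frac{z\beta_n}2\;,
\]
provided that $\lambda$ is below a constant which does not depend on $\mu_0$.

Choose $y_0$ such that $\sum_{k\ge1}\exp\{-y_0(k^{2\delta}/4-1/16)\}\le1/2$. We show by induction on $n$ that
\[
 \PP(\mathcal E_n>z\beta_n)\le6e^{-Nz^2/16}\quad\text{whenever }Nz^2\ge y_0\;.
\]
If this holds at all times before $n$, then
\[
 \PP(\Omega_n^c)\le6\sum_{k\ge1}e^{-Nz^2k^{2\delta}/4}\le3e^{-Nz^2/16}\;.
\]
For $n=0$ this event is empty. The second bound in \eqref{eq:envelope}, with $z/2$ in place of $z$, completes the induction. The first bound in \eqref{eq:envelope} then gives
\[
 \PP(|\eta_n^N(g)-\mu_n(g)|>z\beta_\infty)\le5e^{-Nz^2/16}\;,\qquad Nz^2\ge y_0\;.
\]
Smaller values of $z$ are covered by enlarging the prefactor.
\end{proof}

\section{Proofs of Theorem~\ref{theo:sharp} and Corollary~\ref{cor:mv}}

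Both counterexamples use the self-consistency argument familiar from the Curie--Weiss model. Suppose that $M:\mathbb R\to[-1,1]$ is odd and continuous, and that
\begin{equation}\label{eq:slope}
 \lim_{\theta\downarrow0}M(\theta)/\theta=\infty\;.
\end{equation}
Then, for every $\lambda>0$, the equation $\theta=\lambda M(\theta)$ has a solution in $(0,\lambda]$, by the intermediate value theorem. Its opposite and $0$ are also solutions.

\begin{proof}[Proof of Theorem~\ref{theo:sharp}]
Put $b=1+\phi(1)$. Since (T) fails, there is an increasing sequence $v_j\ge2$, $j\ge1$, such that
\[
 b<\phi(v_j)\le4^{-j}v_j^{1/q_*}\;.
\]
Let $\ell_j=v_j/(2\phi(v_j))\ge2$ and $p_j=2^{-j}/v_j$. The state space consists of a point $o$ and the pairs $(j,m)$, with level $j\ge1$ and $m\in\mathbb Z$. Put
\[
 V(o)=1\;,\quad V(j,m)=v_j\;,\qquad F(o)=0\;,\quad F(j,m)=\operatorname{sign}(m)\;.
\]

We define kernels $Q_\theta$, $\theta\in\mathbb R$. From $o$ the chain enters level $j$ with probability $p_j$, and otherwise stays at $o$. From level $j$ it returns to $o$ with probability $1/\ell_j$, and otherwise stays at that level. Write $[y]$ for the projection of $y$ on $[-1/2,1/2]$. The coordinate $m$ behaves as follows.
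\begin{itemize}
\item If $q\le3$, then $m=\pm1$ with probability $(1\pm[v_j^{1/q}\theta])/2$ on entering level $j$. It remains constant during the stay.
\item If $q>3$, then $m=0$ on entering a level. At each further step of the stay, it moves by $\pm1$ with probability $(1\pm[\theta])/2$.
\end{itemize}

Take $C=\{o\}$, $\nu=\delta_o$ and $\epsilon=1/2$. Then $Q_\theta V(o)\le2$, and at level $j$,
\[
 Q_\theta V=v_j-(v_j-1)/\ell_j\le v_j-\phi(v_j)\;.
\]
Thus (A1) and (A2) hold. Next,
\[
 \mathcal D_q(Q_\theta(x,\cdot),Q_{\theta'}(x,\cdot))\le2|\theta-\theta'|\;.
\]
In the first case, the density which defines $\mathcal D_q$ at $x=o$ is at most $2v_j^{1/q}|\theta-\theta'|$ in absolute value on level $j$, and $\sum_jp_jv_j=1$. In the second case it is at most $2|\theta-\theta'|$ everywhere. Hence $P_\mu=Q_{\lambda\mu(F)/2}$ satisfies (A4), with the single observable $F$.

Let $\pi_\theta$ be the invariant law of $Q_\theta$. The mass of level $j$ is $\pi_\theta(o)p_j\ell_j=c\,2^{-j}/\phi(v_j)$, where $c>0$ does not depend on $\theta$. The conditional mean $M_j(\theta)$ of $F$ on this level is odd, continuous, and non-negative for $\theta\ge0$.

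In the first case, $M_j'(0)=v_j^{1/q}$. In the second case, $m$ is the position $\Sigma_n$ of a random walk after a geometric number of steps, with mean $\ell_j-1$. For fixed $n$, the derivative of $\PE_\theta[\operatorname{sign}\Sigma_n]$ at $\theta=0$ is $\PE_0|\Sigma_n|\ge c\sqrt n$. Fatou's lemma gives $\liminf_{\theta\downarrow0}M_j(\theta)/\theta\ge c\sqrt{\ell_j}$.

By Fatou's lemma again, $\liminf_{\theta\downarrow0}\pi_\theta(F)/\theta$ is at least a positive multiple of
\[
 \sum_j2^{-j}\,\frac{v_j^{1/q}}{\phi(v_j)}\qquad\text{or}\qquad
 \sum_j2^{-j}\Big(\frac{v_j^{1/3}}{\phi(v_j)}\Big)^{3/2}\;,
\]
according to the case. The relevant series diverges. Thus $M(\theta)=\pi_\theta(F)$ satisfies \eqref{eq:slope}. The three solutions of $\theta=\lambda M(\theta)/2$ give three equilibria, with distinct values of $\pi_\theta(F)$.
\end{proof}

\begin{remark}
Uniform propagation of chaos can also fail below the threshold. Given $\lambda$, keep only finitely many levels, but enough for an equilibrium $\pi_\theta$ with $\pi_\theta(F)>0$ to exist. Then $V$ is bounded. The particle system reaches $(o,\dots,o)$ in one step with a probability bounded below, so it converges to a unique invariant law. This law is symmetric under $m\mapsto-m$. For $\mu_0=\pi_\theta$ and every $N$, it follows that $\PE[\eta_n^N(F)]\to0$, whereas $\mu_n(F)=\pi_\theta(F)>0$ for all $n$.
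\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:mv}]
Consider first the linear equations $dX_t=a_t(X_t)dt+\sqrt2\,dB_t$. Suppose that the drifts are uniformly bounded, and that $x\cdot a_t(x)\le-\kappa'$ outside a fixed ball. Let $2<m<\kappa'-d+2$, $V=\jp x^m$ and $\alpha=1-2/m$. The generator applied to $V$ equals
\[
 m\jp x^{m-2}\big\{d+(m-2)|x|^2\jp x^{-2}+x\cdot a_t(x)\big\}\le-cV^\alpha+A\;.
\]
With probability at least $1/2$, the process stays within a fixed distance of its starting point during $[0,1]$. Hence $\PE_x[V^\alpha(X_s)]\ge cV^\alpha(x)$ for $s\le1$, and the time-one kernel satisfies $PV\le V-c_1V^\alpha+b$ for some $c_1,b>0$. This gives (A2) with $\phi(v)=c_1v^\alpha/2$ and $C=\{\phi\circ V\le2b\}$.

For bounded drifts, the time-one density has a Gaussian lower bound depending only on $d$ and the bound on the drift \cite{aronson}. This gives (A1).

Finally, suppose that two drifts differ by at most $\delta\le2$. By Girsanov's theorem, the likelihood ratio $Z$ of the two laws on $[0,1]$ satisfies $\|Z-1\|_{L^3}\le A\delta$. Taking conditional expectations shows that the two transition laws, at any time $s\le1$, are within $A\delta$ for $\mathcal D_3$.

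\smallskip\noindent\emph{Part (i).}
Take $m=2\beta+2$, so that $\alpha>1/3$ and $\alpha/(1-\alpha)=\beta$. Let $(\mu_s)$ solve \eqref{eq:mv} from $\mu$. Define $P_\mu$ as the time-one kernel of the linear equation in which this flow is frozen. For small $\lambda$, (A1) and (A2) hold with fixed constants.

For two initial laws, let $\delta=\sup_{s\le1}\tv{\mu_s-\mu_s'}$. The drifts differ by at most $\lambda\delta$, so that $\delta\le\tv{\mu-\mu'}+A\lambda\delta$. For small $\lambda$, therefore,
\begin{equation}\label{eq:flowlip}
 \sup_{s\le1}\tv{\mu_s-\mu_s'}\le2\tv{\mu-\mu'}\;.
\end{equation}
Thus (A3) holds with $q=3$ and strength $A\lambda$, and Theorem~\ref{theo:main} applies at integer times. The flow commutes with its time-one map, so the unique equilibrium of that map is stationary. The conclusions extend to all times by \eqref{eq:flowlip}.

\smallskip\noindent\emph{Part (ii).}
Let $\mathbf e$ be the first coordinate vector, and put
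\[
 \mathsf T(x)=\frac{|x|^2\mathbf e-x_1x}{\jp x^2}\;,\qquad
 L_\theta=\Delta+(a+\theta\mathsf T)\cdot\nabla\;.
\]
Then $|\mathsf T|\le1$ and $x\cdot\mathsf T(x)=0$. Since $\kappa>d$, the preliminary discussion applies with some $\alpha>0$, uniformly for bounded $\theta$. By Step~2, the diffusion with generator $L_\theta$ has a unique invariant law $\pi_\theta$. Convergence to it from $\nu$ is locally uniform in $\theta$. The transition laws at any fixed time are continuous in $\theta$, so $\theta\mapsto\pi_\theta$ is continuous in total variation.

For $u(x)=x_1\jp x$, a direct computation gives
\[
 -L_0u=(2\kappa-d-1)\frac{x_1}{\jp x}-(\kappa+1)\frac{x_1}{\jp x^3}\;,\qquad
 \mathsf T\cdot\nabla u=\frac{|x|^2-x_1^2}{\jp x}\ge0\;.
\]
Put $F=-L_0u/\|L_0u\|_\infty$ and $k(x,y)=\mathsf T(x)F(y)$. Reflection of the first coordinate shows that $M(\theta)=\pi_\theta(F)$ is odd. It remains to prove \eqref{eq:slope}, since $\pi_\theta$ is stationary for \eqref{eq:mv} whenever $\theta=\lambda M(\theta)$.

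Let $\chi_n(x)=\chi(|x|/n)$, where $\chi$ is smooth, non-increasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Since $\mathsf T\cdot\nabla\chi_n=0$,
\[
 L_\theta(u\chi_n)=\chi_nL_0u+\theta\chi_n\mathsf T\cdot\nabla u
 +\{uL_0\chi_n+2\nabla u\cdot\nabla\chi_n\}\;.
\]
The term in braces is bounded uniformly in $n$, and vanishes for $|x|<n$. The left-hand side has zero mean under $\pi_\theta$. By dominated and monotone convergence, for $\theta>0$,
\[
 \frac{\pi_\theta(-L_0u)}{\theta}=\int\frac{|x|^2-x_1^2}{\jp x}\,\pi_\theta(dx)\;.
\]
As $\theta\downarrow0$, the lower limit of the right-hand side is at least the same integral under $\pi_0$. The density of $\pi_0$ is proportional to $\jp x^{-\kappa}$, so this integral is infinite when $d\ge2$ and $\kappa\le d+1$.
\end{proof}

\end{document}
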